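\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Sensing with Unknown Symbols: Every $\Pi_2$ Threshold Occurs on a Finite Channel under Hamming Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bistatic sensing receiver knows the codebook but not the transmitted symbols. If it treats each observation separately, the capacity--sensing region has a single-letter form, and time sharing between two input distributions is optimal. We let it process the whole block and ask where ignorance of the symbols begins to cost rate. For Hamming distortion, we construct finite memoryless channels with rational probabilities whose symbol-aware frontier is $R_0+h_2(\theta)$, where $\theta\in[0,1/2]$ is a normalized distortion. Their symbol-unaware frontier agrees with this curve exactly for $\theta\le\theta^*$. The possible thresholds $\theta^*$ are precisely the $\Pi_2$ numbers in $[0,1/2]$, that is, those approximable from above with a halting oracle. In particular, one fixed channel has a capacity--distortion function that no algorithm computes and no finite-letter formula describes. For the block mutual information $I(S^n;V^n)$, we prove both impossibility statements for a one-parameter family of channels on fixed alphabets. The main step is an exact converse: on our channels, any code that attains the symbol-aware frontier must copy information between channel uses according to permutations that satisfy prescribed local rules.
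\end{abstract}

\section{Introduction}

When the sensing receiver of an integrated sensing and communications (ISAC) system knows the transmitted symbols, the sensing requirement acts as an input cost. The tradeoff is then a constrained channel capacity \cite{ZVM,Ahmadipour}. A passive or bistatic receiver does not know the symbols, and the data interfere with sensing. Geng and Zhang \cite{GZ} solved this symbol-unaware problem for the averaged metric $\frac1n\sum_i I(S_i;V_i)$, showing that time sharing between two input distributions is optimal. They set aside the block quantity $I(S^n;V^n)$, which also credits the receiver for what other observations reveal about each symbol.

For block processing, Jiao \emph{et al.} \cite{Jiao} gave a multi-letter expression for the capacity--distortion function. Single-letter characterizations are known under degradedness conditions \cite{Jiao,Chen}, for parallel channels with degraded components, and for vector Gaussian channels with additive states \cite{Peng}. When the communication link is a degraded version of the sensing link, ignorance of the symbols costs nothing. These works leave open whether a general finite channel has a finite-letter characterization, and at which operating points the symbol-aware performance can be retained.

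We show that already one finite channel has no such characterization. Under Hamming distortion, the normalized distortion at which the two frontiers separate can be any $\Pi_2$ number in $[0,1/2]$, and no other number. For a suitable fixed channel, approximating the frontier therefore solves the halting problem. For $I(S^n;V^n)$ we prove a corresponding result for a one-parameter family of channels on fixed alphabets. Undecidability results are known for channels with memory \cite{Elkouss}, for network coding \cite{Li}, and recently for memoryless networks with relays or several senders. The closest is by Wydaeghe \cite{Wydaeghe}, who uses $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP} to construct a fixed Gaussian relay network with noncomputable capacity, and who surveys the discrete results. Our model has one encoder, one message, and no memory, relays, or feedback. We rely on the disproof of the Aldous--Lyons conjecture \cite{BCLV,BCV} and on a simulation theorem from symbolic dynamics \cite{Hochman,AS,DRS}. The new ingredient is a converse that recovers a finite permutation action from a code, with an error that vanishes while the channel stays fixed.

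\section{System Model}

A channel consists of finite alphabets, a state law $P_S$, and a transition law $W(y,v|x,s)$. All its probabilities are rational. The states are i.i.d.\ and independent of the uniform message, and the channel is memoryless. The encoder maps the message to $X^n$, and the decoder observes $Y^n$. The sensing receiver knows the code and observes $V^n$. Logarithms are to base two, and $h_2$ is the binary entropy function.

\begin{definition}
The symbol-unaware frontier $C(D)$ is the supremum of the rates of code sequences with vanishing error probability that admit estimators satisfying
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Pr[\hat S_i(V^n)\ne S_i]\le D.
\]
The symbol-aware frontier $C_a(D)$ is defined in the same way with estimators $\hat S_i(X^n,V^n)$.
\end{definition}

The aware frontier is the maximum of $I(X;Y)$ subject to $\min_{\hat s}\Pr[\hat s(X,V)\ne S]\le D$ \cite{ZVM,Ahmadipour}.

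\begin{definition}
The block information region is the closure of the set of pairs $(R,I_0)$ attained by code sequences of rate $R$ with vanishing error probability and $\liminf_n\frac1nI(S^n;V^n)\ge I_0$. Its symbol-aware version uses $I(S^n;V^n|X^n)$.
\end{definition}

\begin{definition}
A real number $\alpha$ is a $\Pi_2$ number \cite{ZW} if an algorithm with an oracle for the halting problem can enumerate the rationals greater than $\alpha$. Equivalently, there are computable sequences of rationals $q_j$ and Turing machines $\mathsf M_j$ such that
\begin{equation}
\alpha=\inf\{q_j:\mathsf M_j\text{ never halts}\}.
\label{eq:pi2}
\end{equation}
\end{definition}

\begin{definition}
A finite-letter formula involves finitely many channel uses and finitely many auxiliary variables with fixed finite alphabets. It constrains their joint law by finitely many rational polynomial equations in that law and the channel probabilities, such as Markov conditions. It declares a pair achievable if some such law satisfies a fixed AND/OR combination of non-strict rational linear inequalities in the pair, the entropies, and the probabilities.
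\end{definition}

\section{Thresholds of the Symbol-Unaware Frontier}

\begin{theorem}[Hamming distortion]
\label{thm:hamming}
For $\theta^*\in[0,1/2]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\theta^*$ is a $\Pi_2$ number.
\item[(ii)] There are a finite channel, an integer $R_0$, and rationals $D_0$ and $c_0>0$ such that, for every $\theta\in[0,1/2]$ and $D_\theta=D_0+c_0\theta$,
\[
C_a(D_\theta)=R_0+h_2(\theta),
\qquad
C(D_\theta)=C_a(D_\theta)\iff\theta\le\theta^*.
\]
\end{enumerate}
In (ii), $Y$ can be taken to be a deterministic function of $X$.
\end{theorem}

\begin{theorem}[Block mutual information]
\label{thm:mi}
For every $\Pi_2$ number $\theta^*\in[0,1/2]$, there are an integer $R_0$ and channels $W_\kappa$, for rational $\kappa\in(0,1]$, with the following properties. They share their alphabets and state law, and $W_\kappa$ is affine in $\kappa$. For $\theta\in[0,1/2]$, the pair
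\begin{equation}
\bigl(R_0+h_2(\theta),\;H(S)-\theta\bigr)
\label{eq:pair}
\end{equation}
lies on the symbol-aware boundary of every $W_\kappa$. If $\theta\le\theta^*$, it belongs to the block information region of every $W_\kappa$. If $\theta>\theta^*$, it lies outside that region for all sufficiently small $\kappa$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:channels}.

\begin{corollary}
\label{cor}
Enumerate the Turing machines by $j\ge1$, and let $\theta^*=\sum_{j\text{ halts}}4^{-j}$.
\begin{enumerate}
\item[(a)] For the single channel given by Theorem~\ref{thm:hamming}, no algorithm approximates $C(D)$ from a rational $D$ and a requested accuracy. No finite-letter formula gives its capacity--distortion region.
\item[(b)] For the family given by Theorem~\ref{thm:mi}, no algorithm approximates the block information region in Hausdorff distance from $\kappa$ and a requested accuracy. No finite-letter formula gives this region for all $\kappa$.
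\end{enumerate}
\end{corollary}

\begin{proof}
This $\theta^*$ is a $\Pi_2$ number. It can be approximated from below, and its digits solve the halting problem. Hence no algorithm enumerates the rationals in $(\theta^*,1/2]$. An approximation algorithm would enumerate them, by searching over $\theta$, the accuracy, and in (b) also $\kappa$, for a symbol-aware boundary point outside the region. So would a finite-letter formula. Indeed, its laws range over a compact simplex and its constraints are closed and computably continuous, so a fine enough grid certifies infeasibility whenever it holds.
\end{proof}

\begin{remark}[Relation to \cite{GZ} and the role of time sharing]
Applied to blocks of $k$ channel uses, the two-mode region of \cite{GZ} is an inner bound on the block information region. By Fano's inequality, the union of these bounds over $k$ is dense in that region. Each bound is a finite-letter formula. Thus no $k$ suffices for all $W_\kappa$, although the alphabets are fixed, and finitely many further auxiliary variables do not help.
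\end{remark}

\begin{remark}[Scope]
The alphabets are large, and we make no claim about the Rayleigh-fading BPSK model of \cite{GZ}. Corollary~\ref{cor}(a) concerns $C$ as a function; we do not exhibit a rational $D$ with $C(D)$ noncomputable. For block mutual information, we do not obtain a single channel.
\end{remark}

\section{Channels Built from Local Rules}
\label{sec:channels}

\subsection{Local Rules}

Each channel use, or \emph{letter}, contains two \emph{sites}. A block has the site set $\Omega=[1:n]\times\{0,1\}$, of size $N=2n$. We write $\omega^\dagger$ for the other site in the letter of $\omega$.

Given permutations $(\pi_s)_{s\in\Gamma}$ of $\Omega$ and a word $w=s_\ell\cdots s_1$ over $\Gamma$, put $\pi_w=\pi_{s_\ell}\circ\cdots\circ\pi_{s_1}$. The empty word acts as the identity, and $\pi_\dagger\omega=\omega^\dagger$. A \emph{term} is a word or the symbol $\dagger$. A \emph{local rule} $\Phi$ is an AND/OR combination, without negations, of equations $\pi_w\omega=\pi_{w'}\omega$ between terms.

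\begin{proposition}
\label{prop:rule}
For every $\Pi_2$ number $\theta^*\in[0,1/2]$, there are a finite set $\Gamma$, an element $s_*\in\Gamma$, and a local rule $\Phi$ with the following properties as $n\to\infty$.
\begin{enumerate}
\item[(a)] There are permutations for which $\Phi$ holds at all but $o(n)$ sites and $\pi_{s_*}$ fixes both sites of at least $\theta^*n-o(n)$ letters.
\item[(b)] Whenever $\Phi$ holds at all but $o(n)$ sites, $\pi_{s_*}$ fixes at most $\theta^*N+o(n)$ sites.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:rule}.
\end{proof}

\subsection{The Transmitted Letter}

List the terms of $\Phi$ and the empty word. Add a separate copy $*$ of the one-letter word $s_*$. Choose $k$ so that $2^k$ exceeds twice the number of pairs of listed terms.

We use a finite ordered set of \emph{levels} $e$. First comes a \emph{key level} for each $s\in\Gamma$. Then, for each listed word $w=s_\ell\cdots s_1$, come the \emph{transport levels} $(w,j)$ in the order $j=\ell,\dots,1$. The generator $s(e)$ of a level is $s$ or $s_j$, respectively. Each site holds the following binary data.
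\begin{itemize}
\item A \emph{tag} $z$ of $k$ bits, and an \emph{anchor} $a_e$ for each level. Together they form $M$. Let $M^1$ consist of the tag and the first half of each anchor, and let $M^2$ consist of the second halves.
\item \emph{Pointers}: a string $d_e$ as long as $a_e$ for each level, and a $k$-bit string $y_{w,j-1}$ for each transport level $(w,j)$. Let $F=(F_p)$ list all pointer bits.
\item A \emph{payload} bit $K_e$ for each level, and a payload bit $L_p$ for each pointer bit.
\item Further bits $G_e$ and $G'_p$, indexed in the same way.
\end{itemize}
Set $y_{w,\ell}=z$ and $y_w=y_{w,0}$, and put $y_\dagger(\omega)=z(\omega^\dagger)$. Every level has a \emph{mask} $Q_e$ and a \emph{probe} $P_e$ of the same length $m_e$:
\begin{equation}
\begin{aligned}
Q_s&=a_s, & P_s&=d_s &&\text{at a key level},\\
Q_e&=(a_e,a_{s_j},y_{w,j}),\quad & P_e&=(d_e,d_{s_j},y_{w,j-1}) &&\text{at } e=(w,j).
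\end{aligned}
\label{eq:masks}
\end{equation}
Choose the anchor lengths successively so that $|a_e|$ is even, at least $10$, and at least $m_{e'}+2$ for all $e'<e$.

Given permutations, the \emph{intended pointers} are defined level by level through
\begin{equation}
P_e(\omega)=Q_e(\pi_{s(e)}\omega).
\label{eq:intended}
\end{equation}
They satisfy $y_w(\omega)=z(\pi_w\omega)$. Each intended bit $F_p(\omega)$ is a coordinate of $M(\pi_{w_p}\omega)$, where the word $w_p$ and the coordinate depend only on $p$. For $c=1,2$, let $L^c$ collect the bits $L_p$ for which that coordinate belongs to $M^c$.

A channel input $X$ consists of arbitrary data for two sites and a \emph{flag} $b\in\{0,1\}$. It is \emph{valid} if the following hold at both sites: $\Phi$ is true when each equation is read as $y_w=y_{w'}$, and $y_*=z$ if $b=1$. Let $A$ denote $(M,L,K)$ at both sites, and let $R_0$ be its length. The communication output is
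\[
Y=(b,A).
\]
Every value of $Y$ is produced by a valid letter. To see this, take one site at which some permutations satisfy $\Phi$. Set $y_w=y_\dagger$ for the terms of $\Phi$ that agree with $\dagger$ there, and $y_w=z$ for all other terms.

\subsection{The Sensing Channels}

The sensing channel draws independent uniform \emph{seeds} $r$, one for each of the following bits at each site:
\begin{equation}
B_p=G'_p+r_pF_p,
\qquad
U_e=G_e+\langle r_e,Q_e\rangle .
\label{eq:emissions}
\end{equation}
Arithmetic is modulo two. The output $V$ always contains $b$, the seeds, $B$, and $U$. The rest of $V$ rewards the receiver for passing the following \emph{tests} at each site:
\[
\text{recover $L^c$ given $M^c$}\quad(c=1,2),
\qquad
\text{recover $K_e$ given $P_e$}\quad(\text{all }e).
\]
In each test, the given string is called its probe and the recovered string its payload.

\emph{Hamming channel.} Let $\mathcal G$ be the additive group of all tuples that specify, for each test of a letter, a function from probe values to payload values. Let $\mathcal G(x)$ consist of the tuples that answer all tests of $x$ correctly. Its size does not depend on $x$. Put $p_0=1/|\mathcal G|$ and $p_1=1/|\mathcal G(x)|>p_0$. The state is uniform on $\mathcal G$. The channel draws $T$ uniformly from $\mathcal G(X)$ and appends $S+T$ to $V$. This last component is erased with probability one if $X$ is invalid, and with probability $1/2$ if $X$ is valid and $b=1$. Define
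\[
D_\theta=1-p_0-(1-\theta/2)(p_1-p_0).
\]

\emph{Information channel $W_\kappa$.} The state is uniform and consists of two bits and a string $S'$ as long as the longest payload. The first bit is shown if and only if $b=0$, and the second if and only if $X$ is valid. With probability $1-\kappa$, the channel shows $S'$. Otherwise it selects one test of the letter uniformly. It then shows the name of the test, its probe, and the sum of $S'$ and its zero-padded payload.

In both models, a symbol-aware receiver loses only on flagged or invalid letters. Since $H(Y)\le R_0+h_2(\Pr[b=1])$, and equality is possible with valid letters, the symbol-aware assertions of both theorems follow.

The converse rests on the next statement. From now on, entropies are conditioned on the seeds, and a symbol without a site argument denotes the vector over all sites.

\begin{proposition}[Rigidity]
\label{prop:rigid}
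Consider input laws with $n\to\infty$, each having a deterministic flag vector $b^n$ and a deterministic set of $n-o(n)$ letters that are valid almost surely. Suppose that $H(A^n)=nR_0-o(n)$ and
\begin{equation}
\sum_{\text{all tests in the block}}H(\text{payload}\mid\text{probe},B,U)=o(n).
\label{eq:tests}
\end{equation}
Then $b^n$ has at most $\theta^*n+o(n)$ ones.
\end{proposition}

Section~\ref{sec:rigid} proves this proposition. We first deduce the theorems.

\subsection*{Achievability}

Let $\theta\le\theta^*$. The message consists of an arbitrary $A^n$ and an arbitrary $b^n$ of weight $\lfloor\theta n\rfloor$. It is decoded without error, and the rate tends to $R_0+h_2(\theta)$. Take the permutations of Proposition~\ref{prop:rule}(a). Reorder the letters, as a function of $b^n$, so that $\pi_{s_*}$ fixes both sites of all but $o(n)$ flagged letters. Send the intended pointers and
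\[
G'_p(\omega)=L_p(\pi_{w_p}\omega),
\qquad
G_e(\pi_{s(e)}\omega)=K_e(\omega).
\]
Since $\Phi$ has no negations, all but $o(n)$ letters are valid.

The sensing receiver sees $b^n$ and hence knows the permutations. By \eqref{eq:intended} and \eqref{eq:emissions}, it knows every payload as an affine function of its probe. It can therefore name an element of $\mathcal G(X_i)$, which equals $T_i$ with probability $p_1$. This gives distortion $D_\theta+o(1)$. On $W_\kappa$ it recovers every $S'_i$, so $H(S^n|V^n)=\theta n+o(n)$.

\subsection*{Converse}

Suppose that a code sequence attains the symbol-aware point with parameter $\theta$. Let $\theta_n$ and $\varphi_n$ be the expected fractions of flagged and invalid letters. Let $\Theta$ consist of $b^n$ and the validity pattern.

On the Hamming channel, an unerased letter yields the guess $\hat T_i=(S_i+T_i)-\hat S_i$. Let $\sigma_n\le1-(\theta_n+\varphi_n)/2$ be the expected fraction of unerased letters. Let $\epsilon_n$ be the expected fraction of letters that are unerased and have $\hat T_i\notin\mathcal G(X_i)$. Given $(X^n,V^n)$, the variable $T_i$ is uniform on $\mathcal G(X_i)$. The average success probability is thus $p_0+(p_1-p_0)\sigma_n-p_1\epsilon_n$.

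On $W_\kappa$, let $n\epsilon_n$ instead be the entropy of the selected payloads given $V^n$. Then $H(S^n|V^n)=n(\theta_n+\varphi_n+\epsilon_n)$. In both models, the sensing constraint and Fano's inequality give
\[
\theta_n+\varphi_n+\epsilon_n\le\theta+o(1),
\qquad
R_0+h_2(\theta)\le h_2(\theta_n)+\tfrac1nH(A^n|b^n)+o(1).
\]
Since $\theta\le1/2$, we obtain $\theta_n\to\theta$ and $\varphi_n,\epsilon_n\to0$. The validity pattern then has entropy $o(n)$, so $H(A^n|\Theta)=nR_0-o(n)$.

Consider the Hamming channel. Given $\Theta$, the erasures and the sums $S_i+T_i$ are independent of the input and the seeds. Each valid letter is unerased with probability at least $1/2$. Hence a randomized function of $(B,U,\Theta)$ and the seeds lies in $\mathcal G(X_i)$, except with average probability $2\epsilon_n+\varphi_n$. Fano's inequality gives \eqref{eq:tests} conditioned on $\Theta$. By Markov's inequality, a set of values of $\Theta$ of probability $1-o(1)$ satisfies all hypotheses of Proposition~\ref{prop:rigid}. One of these values has at least $\theta n-o(n)$ flags. Thus $\theta\le\theta^*$.

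Suppose next that \eqref{eq:pair} is achievable for a sequence $\kappa\to0$. For each $\kappa$, choose $n$ so large that the errors above vanish along this sequence and $\epsilon_n/\kappa\to0$. Apply the chain rule to the selected payloads, and condition each term on the full inputs of all other selected letters. If a letter has $t_0$ tests and $J$ is an independent random set of letters of density $\kappa$, this gives
\[
n\epsilon_n\ge\frac{\kappa}{t_0}\sum_{\text{all tests}}H(\text{payload}\mid\text{probe},B,U,\Theta,J,X_J).
\]
Conditioning on $(J,X_J)$ lowers the entropy of $A^n$ by $O(\kappa n)=o(n)$. Proposition~\ref{prop:rigid}, applied to typical values of $(\Theta,J,X_J)$, again gives $\theta\le\theta^*$. This proves Theorem~\ref{thm:mi} and the implication from (i) to (ii) in Theorem~\ref{thm:hamming}.

For the reverse implication, consider any channel and a rational $D$ above the minimum distortion. Block coding and Fano's inequality show that $C(D)$ is the supremum of $\frac1nI(X^n;Y^n)$ over all $n$ and all rational input laws with optimal distortion below $D$; see \cite[Theorem~1]{Jiao}. A halting oracle therefore computes $C(D)$, as well as $C_a(D)$. Under (ii), it can enumerate the rationals $\theta\in(0,1/2]$ with $C(D_\theta)<C_a(D_\theta)$. Hence $\theta^*$ is a $\Pi_2$ number. \hfill$\square$

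\section{Structure of Codes on the Symbol-Aware Frontier}
\label{sec:rigid}

We now prove Proposition~\ref{prop:rigid}. We first show that pointers cannot carry the payloads $K$. Passing the tests then forces each probe to be a copy of one mask. The resulting matchings satisfy $\Phi$.

Write $\approx$, $\lesssim$, and $\gtrsim$ for relations that hold up to $o(N)$. For a binary vector $Z$, define its \emph{deficiency} by
\[
\Delta(Z|Z')=|Z|-H(Z|Z').
\]
It is nonnegative, obeys the chain rule, increases under conditioning, and is superadditive in $Z$. We use two forms of Shearer's inequality \cite{Shearer}. If an independent random set $J$ contains each coordinate with probability at most $u$, then $\E\Delta(Z_J|Z')\le u\Delta(Z|Z')$. If a family of sets covers each coordinate at most twice, their deficiencies sum to at most $2\Delta(Z|Z')$.

To \emph{restrict} on a variable means to pass to the conditional law given a typical value of it. By Markov's inequality, this preserves any finite list of nonnegative quantities whose conditional averages are $o(N)$. Every restriction below uses a variable with $o(N)$ information about $(M,F)$. It therefore preserves the earlier conclusions about $(M,F)$. The seeds that remain in use stay independent of the input.

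\subsection{Removing the Payload from the Pointers}

\begin{lemma}
\label{lem:mask}
Let $U'$ consist of the bits $U_e(\omega)$ for some set of levels and all sites. Let $a'$ consist of $\ell$ bits from each of the corresponding anchors. If $(X^n,Z)$ is independent of the seeds of $U'$, then
\[
\ell\,\Delta(U'|Z)\le\Delta(a'|Z)+\Delta(U'|a',Z).
\]
\end{lemma}

\begin{proof}
Let $a^{(l)}$ be the vector of the $l$th chosen bits. Flipping the corresponding seed coordinates turns $U'$ into $U'+a^{(l)}$ and preserves the seed law. Each of these $\ell$ vectors thus has deficiency $\Delta(U'|Z)$. Together they form a surjective linear image of $(a',U')$, so their joint deficiency is at most $\Delta(a',U'|Z)$. Superadditivity finishes the proof.
\end{proof}

Let $(\mathrm H_e)$ denote the statement
\[
\Delta(M,K_{\ge e})\approx0,
\qquad
H(F|M)\approx0,
\qquad
\sum_{e'\ge e}\sum_\omega H\bigl(K_{e'}(\omega)\mid P_{e'}(\omega),U_{\ge e}\bigr)\approx0.
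\]

\begin{lemma}
\label{lem:clean}
After restriction on $B$ and its seeds, $(\mathrm H_1)$ holds.
\end{lemma}

\begin{proof}
Put
\[
\zeta=H(B|M,L),\qquad
\beta_c=\Delta(U|B,M^c,L^c),\qquad
\iota=I(M^2;B|M^1,L^1).
\]
Complementing all seeds of $B$ gives a vector with the same conditional entropy, and the two vectors determine $(F,G')$. Hence $H(F,G'|M,L)\le2\zeta$. By \eqref{eq:tests}, $H(K|F,G',U)\approx0$. Since $|K|=|U|$,
\[
\Delta(U|M,L,B)\le\Delta(U|M,L,F,G')\lesssim\Delta(K|M,L,F,G')\lesssim2\zeta.
\]
Lemma~\ref{lem:mask}, with five bits from the second half of each anchor, now gives
\begin{equation}
5\beta_1\lesssim\iota+2\zeta.
\label{eq:loop1}
\end{equation}
The tests on $L^c$ give $|L^c|\lesssim I(L^c;B|M^c)+\beta_c$. As $(M,L)$ is nearly uniform, $I(L^2;B|M,L^1)\gtrsim I(L^2;B|M^2)$. Expanding $H(B)$ in the order $M^1,L^1,M^2,L^2$ yields
\begin{equation}
|L|=|B|\ge H(B)\gtrsim|L|-\beta_1-\beta_2+\iota+\zeta.
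\label{eq:loop2}
\end{equation}
By \eqref{eq:loop1} and \eqref{eq:loop2}, $5\beta_1\lesssim2(\beta_1+\beta_2)$. The same bound holds for $5\beta_2$ by symmetry. Thus $\beta_1,\beta_2,\zeta\approx0$.

It follows that $H(L|M,B)\approx0$, and hence $H(F|M,B)\approx0$. Moreover,
\[
H(M,K|B)\gtrsim H(M,K,L)-|B|\approx|M|+|K|.
\]
These relations and \eqref{eq:tests} give $(\mathrm H_1)$ after restriction. They also give $I(M;B)\approx0$. We use no conclusion about $F$ from before this first restriction, so this bound replaces the requirement on $(M,F)$ here.
\end{proof}

\subsection{Matching Probes to Masks}

The next lemma turns a statement about large random sets into one about individual pairs. It is an entropic relative of the Friedgut--Kalai--Naor theorem \cite{FKN}, for variables that are independent only up to $o(N)$ bits.

\begin{lemma}
\label{lem:match}
Fix $m$. Let $P_1,\dots,P_N$ be $m$-bit variables and $f_1,\dots,f_N$ be bits, with $\Delta(P)\approx0$ and $\Delta(f)\approx0$. Let $J$ and $J'$ include each index independently with probabilities $t$ and $u$. Suppose that
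\begin{equation}
\E I(P_J;f_{J'})\approx tuN
\quad\text{uniformly in }t,u\in[0,1].
\label{eq:bilinear}
\end{equation}
Then, after restriction on a vanishing random fraction of the $P_i$ and $f_j$, there is a map $\rho$ with $\sum_jH(f_j|P_{\rho(j)})\approx0$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:match}.
\end{proof}

\begin{lemma}
\label{lem:level}
Assume $(\mathrm H_e)$ and $\Delta(Q_e,a_{>e})\approx0$. After further restrictions, $(\mathrm H_{e+1})$ holds and there is a permutation $\pi_e$ of $\Omega$ such that
\begin{equation}
\sum_\omega\Bigl[H\bigl(P_e(\omega)|Q_e(\pi_e\omega)\bigr)+H\bigl(Q_e(\pi_e\omega)|P_e(\omega)\bigr)\Bigr]\approx0.
\label{eq:copy}
\end{equation}
\end{lemma}

\begin{proof}
Write $P,Q,m,a,U$ for $P_e,Q_e,m_e,a_{>e},U_{\ge e}$. By $(\mathrm H_e)$, $H(K_{\ge e}|M,U)\approx0$, so $\Delta(M,U)\approx0$. Fix $J\subseteq\Omega$ and put $Z=(P_J,K_e(J))$. All errors below are uniform in $J$.

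\emph{Step 1: the probes must reveal masks of this level.} The tests in $J$ give $\Delta(U|Z)\gtrsim|J|$. On the other hand, $\Delta(U|Z,M)\lesssim H(Z|M)\lesssim|J|$. Consequently,
\begin{equation}
\Delta(U|Z)\approx|J|,
\qquad
I(U;M|Z)\approx0.
\label{eq:tight}
\end{equation}
Also, $I(K_e(J);M|P_J)\approx0$. In both information identities, $M$ may be replaced by $(M,F)$. Put $\lambda=\Delta(a|P_J)$ and $\beta=\Delta(U_{>e}|Z,U_e)$. Then $\Delta(U_e|Z)\approx|J|-\beta$. Lemma~\ref{lem:mask} and \eqref{eq:tight} give
\begin{equation}
(m+2)\beta\lesssim\lambda+\beta.
\label{eq:later}
\end{equation}

Choose any linear functional $\chi_\omega$ at each site, and let $\chi(Q)$ be the vector of their values. By a shift of the seeds, $U_e+\chi(Q)$ has the same deficiency given $Z$ as $U_e$. Therefore
\[
2\Delta(U_e|Z)\le\Delta(\chi(Q)|Z)+\Delta(U_e|\chi(Q),Z)
\approx\Delta(\chi(Q)|P_J)+\Delta(U_e|Z),
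\]
where the last step uses \eqref{eq:tight}. That is,
\begin{equation}
\Delta(\chi(Q)|P_J)\gtrsim|J|-\beta.
\label{eq:functional}
\end{equation}
Sum this over a basis $\chi_1,\dots,\chi_m$, used at every site. Since $\Delta(Q,a|P_J)\lesssim m|J|$,
\begin{equation}
m(|J|-\beta)\lesssim\sum_l\Delta(\chi_l(Q)|P_J)\le\Delta(Q|P_J)\lesssim m|J|-\lambda.
\label{eq:sandwich}
\end{equation}
Thus $\lambda\lesssim m\beta$, and \eqref{eq:later} forces $\beta,\lambda\approx0$. In particular, $\Delta(\chi_l(Q)|P_J)\approx|J|$, and the vectors $\chi_l(Q)$ are independent given $P_J$, up to $o(N)$ bits. Taking $J=\Omega$ also gives $\Delta(P)\approx0$.

\emph{Step 2: each functional is determined by one probe.} Apply \eqref{eq:functional} with $\chi_1$ on a set $J'$ and $\chi_2$ elsewhere. The independence just proved gives
\[
\Delta(\chi_1(Q)_{J'}|P_J)+\Delta(\chi_2(Q)_{\Omega\setminus J'}|P_J)\gtrsim|J|.
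\]
For random $J'$ of density $u$, Shearer's inequality bounds the two expectations by $u|J|$ and $(1-u)|J|$, up to $o(N)$. Both bounds are therefore tight. Hence $f=\chi_1(Q)$ satisfies \eqref{eq:bilinear}, and $\chi_1$ is an arbitrary nonzero functional. Apply Lemma~\ref{lem:match} to each nonzero $\chi$ in turn; each restriction preserves our hypotheses. We obtain maps $\rho_\chi$ with
\[
\sum_\omega H\bigl(\chi(Q(\omega))\mid P(\rho_\chi\omega)\bigr)\approx0.
\]

\emph{Step 3: the maps agree.} For a site $\omega$, consider the span of the functionals with $\rho_\chi\omega\in J$ and the span of the others. The two spans cover the dual space, so one of them has dimension $m$. If $\rho_\chi\omega$ depends on $\chi$, both are nonzero with probability at least $1/2$ for a uniformly random $J$. However,
\[
\sum_\omega\bigl[\Delta(Q(\omega)|P_J)+\Delta(Q(\omega)|P_{\Omega\setminus J})\bigr]\lesssim mN.
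\]
Hence the maps $\rho_\chi$ agree with one map $\rho$ at all but $o(N)$ sites. Then $mN\approx H(Q)\lesssim m|\rho(\Omega)|$, so $o(N)$ changes make $\rho$ a permutation. Let $\pi_e$ be its inverse. The second sum in \eqref{eq:copy} is $o(N)$. So is the first, because $P$ and $Q$ have equal lengths and $\Delta(Q)\approx0$.

Finally, Step~1 with $J=\Omega$ gives $H(U_e|M,K_e)\approx0$. Together with $\Delta(M,U_e)\approx0$, this implies $\Delta(M,K_{>e}|U_e)\approx0$. Restriction on $U_e$ and its seeds yields $(\mathrm H_{e+1})$.
\end{proof}

\subsection{Recovering the Local Rule}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Start with Lemma~\ref{lem:clean} and apply Lemma~\ref{lem:level} to the levels in order. We must check $\Delta(Q_e,a_{>e})\approx0$. At a key level this is immediate.

Let $a_\Gamma$ denote all key anchors. Along the levels of a word $w$, we maintain two properties of $y_{w,j}$. It is determined, up to $o(N)$ bits, by the tags and the anchors of levels before $(w,j)$. In addition, $\Delta(y_{w,j}|a_\Gamma)\approx0$. Both properties hold for $y_{w,\ell}=z$, and they imply the required hypothesis at $e=(w,j)$. After that level, \eqref{eq:copy} shows that $Q_e$ determines $y_{w,j-1}$ up to $o(N)$ bits. Since $H(d_{s_j}|a_\Gamma)\approx0$, it also gives
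\[
H(d_e,y_{w,j-1}|a_\Gamma)\approx H(Q_e|a_\Gamma)\approx|d_e|+|y_{w,j-1}|.
\]
Thus both properties pass to $y_{w,j-1}$.

The key levels provide permutations $(\pi_s)_{s\in\Gamma}$. At a transport level with generator $s$, we claim that $\pi_e=\pi_s$ at all but $o(N)$ sites. Indeed, by \eqref{eq:copy}, $Q_e(\pi_e\omega)$ nearly determines $d_s(\omega)$, and hence $a_s(\pi_s\omega)$, for most $\omega$. The latter is part of $Q_e(\pi_s\omega)$. If the two sites differed for a positive fraction of $\omega$, Shearer's inequality would contradict $\Delta(Q_e)\approx0$.

Let $\Lambda_w(\omega)$ consist of $z(\pi_w\omega)$ and the anchors $a_{(w,j)}(\pi_{s_j\cdots s_1}\omega)$ for $j=1,\dots,\ell$. For the empty word and for $\dagger$, it is just the tag. Iterating \eqref{eq:copy} gives
\[
\sum_\omega H\bigl(y_w(\omega)\mid\Lambda_w(\omega),a_\Gamma\bigr)\approx0.
\]
If $\pi_w\omega\ne\pi_{w'}\omega$, then $\Lambda_w(\omega)$ and $\Lambda_{w'}(\omega)$ use disjoint coordinates of $M$. For a fixed pair of terms, each coordinate is used by at most two sites $\omega$. Shearer's inequality, with $\Delta(M)\approx0$ and $\Delta(y_w|a_\Gamma)\approx\Delta(y_{w'}|a_\Gamma)\approx0$, therefore gives
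\[
\sum_{\omega:\,\pi_w\omega\ne\pi_{w'}\omega}\Delta\bigl(y_w(\omega),y_{w'}(\omega)\mid a_\Gamma\bigr)\approx0.
\]
Outside $o(N)$ sites, an equation that is false for the permutations thus holds for the pointers with probability at most $2^{-k}+o(1)$. By the choice of $k$, with positive probability no such equation holds. If the letter is valid, then $\Phi$ must hold for the permutations at $\omega$, because $\Phi$ has no negations. If the letter is also flagged, then $\pi_{s_*}\omega=\omega$. Proposition~\ref{prop:rule}(b) now bounds the number of flags.
\end{proof}

\section{Conclusion}

Block processing changes the nature of symbol-unaware sensing. Under the per-symbol metric, two time-shared modes always suffice. Under Hamming distortion with a block estimator, the frontier of one finite channel can leave the symbol-aware curve at any $\Pi_2$ threshold in $[0,1/2]$, and it need not be computable. Under $I(S^n;V^n)$, no finite-letter formula covers even a certain one-parameter family on fixed alphabets. Exact characterizations must therefore use structure in the channel, such as degradedness. Whether a single channel has a noncomputable block information region remains open.

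\appendices

\section{Proof of Lemma~\ref{lem:match}}
\label{app:match}

Regard $f_j$ as $\pm1$-valued. We use the pinning method of \cite{Montanari,RT}.

\subsection{Pinning}

Let $\varepsilon\to0$ so slowly that all errors in the hypotheses are at most $\varepsilon^5N$. Draw $(t,u)$ uniformly from $[\varepsilon,2\varepsilon]^2$, and reveal $\Xi=(t,u,J,J',P_J,f_{J'})$. This variable carries $O(\varepsilon N)$ bits about the input.

As a function of $(t,u)$, the quantity $\E\Delta(P_J,f_{J'})$ equals $tuN+O(\varepsilon^5N)$. Its second derivative in $t$ is $(1-t)^{-2}\sum_{i\ne i'}I(P_i;P_{i'}|\Xi)$, evaluated at that $(t,u)$, and similarly in $u$. Its mixed derivative is $(1-t)^{-1}(1-u)^{-1}\sum_{i,j}I(P_i;f_j|\Xi)$. By convexity in each variable, its first derivatives on the square are $uN+O(\varepsilon^4N)$ and $tN+O(\varepsilon^4N)$.

From here on, all probabilities refer to the conditional law given $\Xi$, and estimates of sums hold in expectation over $\Xi$. Averaging the three second derivatives over the square gives
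\begin{equation}
\sum_{i\ne i'}I(P_i;P_{i'})\approx0,
\qquad
\sum_{j\ne j'}I(f_j;f_{j'})\approx0,
\qquad
\sum_{i,j}I(P_i;f_j)\approx N.
\label{eq:pairs}
\end{equation}
Also, $\sum_i\Delta(P_i)+\sum_j\Delta(f_j)=O(\varepsilon N)$. Call an index \emph{good} if its variable is within $\varepsilon^{1/4}$ of uniform in total variation. By Pinsker's inequality, there are $o(N)$ bad indices.

\subsection{A covariance bound}

Put $c_{ij}=\sum_\psi\operatorname{Cov}(f_j,\psi(P_i))^2$, where $\psi$ ranges over the nontrivial characters of $\{0,1\}^m$. Write the covariance matrices of $(\psi(P_i))_{i,\psi}$ and $(f_j)_j$ as $\mathrm{Id}+E$ and $\mathrm{Id}+E'$. By \eqref{eq:pairs} and Pinsker's inequality, $\|E\|_F^2\approx\|E'\|_F^2\approx0$.

The cross-covariance of two random vectors with covariances $\Sigma'$ and $\Sigma$ has the form $\Sigma'^{1/2}T\Sigma^{1/2}$, where $T$ is a contraction. Its squared Frobenius norm is $\operatorname{tr}(\Sigma'T\Sigma T^{\mathsf T})$. Expanding this trace shows that, for any index sets $I$ and $I'$,
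\begin{equation}
\sum_{i\in I,\,j\in I'}c_{ij}\le\bigl(\sqrt r+\|E\|_F\bigr)\bigl(\sqrt r+\|E'\|_F\bigr),
\qquad r=\min\{2^m|I|,|I'|\}.
\label{eq:cov}
\end{equation}
Thus $\sum_{i,j}c_{ij}\lesssim N$, and any $o(N)$ indices $i$ or $j$ contribute only $o(N)$.

\subsection{Bad indices carry negligible information}

Fix $(i,j)$, and let $p_{ab},p_a,p_b$ denote the joint and marginal probabilities of $(P_i,f_j)$. In nats, $I(P_i;f_j)=\sum_{a,b}\phi_{ij}(a,b)$, where
\[
0\le\phi_{ij}(a,b)=p_{ab}\ln\frac{p_{ab}}{p_ap_b}-p_{ab}+p_ap_b\le\frac{(p_{ab}-p_ap_b)^2}{p_ap_b}.
\]
Fix $\delta\le2^{-m-1}$. The terms with $p_a,p_b>\delta$ sum to $O(c_{ij}/\delta^2)$. By \eqref{eq:cov}, their total over pairs with a bad index is $o(N)$.

For the terms with $p_a\le\delta$, fix $t$ and reveal the $f_j$ at independent uniform times $u$. Then $p_a$ is a martingale in $u$. Put $\eta(p)=-p\ln p$. The expected rate of decrease of $\eta(p_a)$ is $(1-u)^{-1}\sum_{j,b}\phi_{ij}(a,b)$. After $p_a$ first falls to $\delta$ or below, the total expected decrease is at most $\eta(\delta)$. By Doob's $L^2$ inequality and Pinsker's inequality, this happens before time $2\varepsilon$ for $O(\varepsilon N)$ pairs $(i,a)$ on average. Averaging over $u\in[\varepsilon,2\varepsilon]$ bounds the total of these terms by $O(\eta(\delta)N)$, with a constant independent of $\delta$.

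The terms with $p_b\le\delta$ are handled by exchanging $t$ and $u$. Letting $\delta\to0$, we conclude that the last relation in \eqref{eq:pairs} holds with the sum restricted to good pairs.

\subsection{The equality case}

For a good pair, put $\mu=\E f_j=o(1)$ and $\nu=\E[f_j|P_i]$. Parseval's identity and uniform continuity give
\[
\E(\nu-\mu)^2=(1+o(1))c_{ij},
\qquad
I(P_i;f_j)=\E\bigl[(\nu-\mu)^2(\gamma(\nu)+o(1))\bigr],
\]
where
\[
\gamma(\nu)=\frac{1-h_2((1+\nu)/2)}{\nu^2}=\sum_{l\ge1}\frac{\nu^{2l-2}}{2l(2l-1)\ln2}.
\]
The function $\gamma$ is strictly increasing in $|\nu|$, and $\gamma(\pm1)=1$. Fix $\delta<4^{-m-2}$. Say that a value of $P_i$ \emph{decides} $j$ if it gives $|\nu|\ge1-\delta$. Comparing \eqref{eq:pairs} with \eqref{eq:cov}, we find that $\sum\E(\nu-\mu)^2\approx N$ over good pairs, and that nondeciding values contribute $o(N)$ to this sum.

Call a good pair an \emph{edge} if it has deciding values of both signs. A good pair with deciding values of only one sign has a nondeciding value with $|\nu-\mu|\ge2^{-m-2}$, since $\E\nu=\mu$. There are therefore $o(N)$ such pairs, and
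\begin{equation}
\sum_{\text{edges }(i,j)}\Pr[P_i\text{ decides }j]\gtrsim N.
\label{eq:edges}
\end{equation}

Suppose that $(i,j)$ and $(i',j)$ are distinct edges. Choose values of $P_i$ and $P_{i'}$ that decide $j$ with opposite signs. Their joint probability is at most $\delta$, whereas the product of their probabilities is $4^{-m}+o(1)$. Hence $I(P_i;P_{i'})$ is bounded away from zero. By \eqref{eq:pairs}, only $o(N)$ indices $i$ occur in this way. By \eqref{eq:cov}, they lie on $o(N)$ edges.

Delete those edges. Each $j$ now lies on at most one edge. By \eqref{eq:edges}, all but $o(N)$ indices $j$ are decided by every value of some $P_i$, and then $H(f_j|P_i)\le h_2(\delta/2)$. Letting $\delta\to0$ gives $\sum_j\min_iH(f_j|P_i)\approx0$. Restriction on $\Xi$ completes the proof. \hfill$\square$

\section{Proof of Proposition~\ref{prop:rule}}
\label{app:rule}

We use two published results. The first follows from Main Theorem~II of \cite{BCLV} and its Theorem~7.4, which is proved in \cite{BCV}. One takes the conjunction of the positive-probability challenges of the subgroup test constructed there.

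\begin{fact}[\cite{BCLV,BCV}]
\label{fact:test}
From a Turing machine one can compute a finitely generated free group and a Boolean combination $\Psi$ of equations $w\omega=\omega$ with the following properties. If the machine halts, $\Psi$ holds at every point of some action on a nonempty finite set. Otherwise, the fraction of points satisfying $\Psi$ is bounded away from one over all such actions.
\end{fact}

\begin{fact}[\cite{Hochman,AS,DRS}]
\label{fact:sft}
Let $\mathcal X$ be a $\Z^3$-subshift on a finite alphabet whose forbidden patterns can be enumerated by an algorithm. There are $d>3$ and a $\Z^d$-subshift of finite type whose image under a symbol-by-symbol map consists exactly of the configurations of $\mathcal X$, extended constantly in the additional directions.
\end{fact}

A \emph{system} consists of generators, including $s_*$, and a list of conditions. Each condition is a Boolean combination of equations $w\omega=w'\omega$ in group words. A \emph{model} is a sequence of finite actions in which each condition holds at a fraction $1-o(1)$ of the points. A point is \emph{marked} if $s_*$ fixes it. The system has \emph{value} $\alpha$ if the marked fraction has upper limit at most $\alpha$ in every model and tends to $\alpha$ in some model.

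Conditions may also refer to binary labels on the points. Indeed, after replacing an action by two copies of itself, any label is the fixed-point indicator of a new generator that either fixes or swaps the two copies of each point. We will also use that a map defined and injective on a fraction $1-o(1)$ of the points extends from that set to a permutation.

\subsection{A computable system of value $\theta^*$}

Write $\theta^*$ as in \eqref{eq:pi2}, with $q_j=u_j/v_j\in[0,1]$. For each $j$, take a separate copy of the generators and the condition $\Psi_j$ given by Fact~\ref{fact:test} for $\mathsf M_j$. Add a labeled set $\mathcal W_j$ and a generator $\rho_j$. Impose three conditions:
\begin{itemize}
\item $\mathcal W_j$ is invariant under the generators of $\Psi_j$;
\item $\Psi_j$ holds on $\mathcal W_j$;
\item at most $u_j$ of the points $\omega,\rho_j\omega,\dots,\rho_j^{v_j-1}\omega$, counted with multiplicity, are marked and outside $\mathcal W_j$.
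\end{itemize}
If $\mathsf M_j$ never halts, the density of $\mathcal W_j$ tends to zero in every model. Otherwise, restricting the generators to $\mathcal W_j$ and repairing a vanishing fraction of their values would contradict Fact~\ref{fact:test}. Averaging the third condition then bounds the marked fraction by $q_j+o(1)$.

Conversely, fix finitely many indices $j$ and a rational $\theta\in[0,\theta^*]$. Mark a fraction $\theta$ of a set of suitably divisible size. If $\mathsf M_j$ halts, let $\mathcal W_j$ be the whole set, filled with copies of an action satisfying $\Psi_j$. Otherwise $\theta\le q_j$. In that case, let $\mathcal W_j$ be empty, and let $\rho_j$ consist of $v_j$-cycles with at most $u_j$ marks each. Letting the index set grow and $\theta\to\theta^*$ gives a model. The value is therefore $\theta^*$.

\subsection{Reduction to triples}

Introduce a generator for each word and a label for each subformula. Encode all labels by generators, and number the generators $\sigma_0,\sigma_1,\dots$. The conditions then become a computable list of constraints on triples $(\sigma,\sigma',\sigma'')$ of generators, of three kinds:
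\begin{itemize}
\item $\sigma\omega=\sigma'\sigma''\omega$;
\item $\sigma$ fixes $\omega$ if and only if $\sigma'$ and $\sigma''$ do not both fix it;
\item $\sigma\omega=\omega$.
\end{itemize}
These define products, inverses, and Boolean gates, and they assert the truth of each condition. Every model extends to the new generators after doubling, and each old condition follows from finitely many instances of the new ones. The value is unchanged.

Regard the mark as a separate label, and add two more kinds of constraint. For the triple $(s_*,s_*,s_*)$, require that a point is marked if and only if the first generator fixes it. For every triple $(\sigma_g,\sigma_g,\sigma_g)$, include the trivial requirement that the three generators agree.

\subsection{A finite system of the same value}

This step is in the spirit of Higman's embedding theorem \cite{Higman}. Let $v$ be the $2$-adic valuation. Define a $\Z^3$-subshift $\mathcal X$ whose symbols consist of four bits and a subset of the five kinds of constraint. A configuration belongs to $\mathcal X$ if there is a triple $\varphi$ of $2$-adic integers, its \emph{phase}, such that the following hold at every $x\in\Z^3$, with $\xi=\varphi+x$:
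\begin{itemize}
\item the four bits are the parities of $v(\xi_1),v(\xi_2),v(\xi_3),v(\xi_1+\xi_2+\xi_3)$, each whenever that valuation is finite;
\item if $g_l=v(\xi_l)$ is finite for $l=1,2,3$, the subset contains every kind listed for $(\sigma_{g_1},\sigma_{g_2},\sigma_{g_3})$.
\end{itemize}
By compactness of the phase space, any forbidden pattern is refuted using finitely many phase digits and finitely many listed constraints. Fact~\ref{fact:sft} therefore applies.

The parities of $v(\xi+x)$, for $x\in\Z$, determine the $2$-adic integer $\xi$. Indeed, if $v(\xi-\xi')=g$ and $v(\xi+x)=g+1$, then $v(\xi'+x)=g$. Hence the symbols along any two of the three axes determine the whole phase.

The finite system has generators $t_1,\dots,t_d,p_1,p_2,p_3$. Each point carries a mark label and a symbol of the finite-type subshift from Fact~\ref{fact:sft}. Its conditions are:
\begin{itemize}
\item the $t_l$ commute and preserve the mark, and the symbols obey the finite-type rules along them;
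\item $p_l$ preserves the symbol and commutes with $t_{l'}$ for $l'\ne l$;
\item every kind of constraint named in the symbol of $\omega$ holds at $\omega$ for $(p_1,p_2,p_3)$.
\end{itemize}

Take a model of the infinite system on sets $\Omega'$. Choose a phase with no coordinate in $\Z$, and a configuration with this phase that names exactly the listed constraints. Lift it by Fact~\ref{fact:sft}. On $\Omega'\times\{0,\dots,\ell-1\}^d$, let the $t_l$ be cyclic shifts. Take the symbols from the lifted configuration and the marks from $\Omega'$, and put
\[
p_l(\omega,x)=(\sigma_{v(\varphi_l+x_l)}\omega,x).
\]
Each box involves finitely many constraints, and the finite-type rules fail only near its boundary. Letting $\ell\to\infty$ slowly gives a model with the same limiting marked fraction.

Conversely, suppose first that the finite system holds everywhere. Every point then has a phase $\varphi$. For $l\le3$, the map $t_l$ adds one to $\varphi_l$. The map $p_l$ preserves the symbols along the other two axes, so it preserves the phase. Define
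\[
\sigma_g^{(l)}\omega=t_l^{-x_l}p_lt_l^{x_l}\omega,
\]
where $x_l\ge0$ is least with $v(\varphi_l(\omega)+x_l)=g$. This map preserves the phase and is injective. For a triple $(g_1,g_2,g_3)$, on the points of any one phase, conjugation by $t_1^{x_1}t_2^{x_2}t_3^{x_3}$ carries $(\sigma^{(1)}_{g_1},\sigma^{(2)}_{g_2},\sigma^{(3)}_{g_3})$ to $(p_1,p_2,p_3)$. Every constraint listed for that triple therefore holds. The agreement constraints show that $\sigma_g^{(l)}$ does not depend on $l$, so these maps satisfy the infinite system.

Each of these deductions uses only finitely many phase digits. By compactness, those digits are determined by a bounded window of symbols, provided that the conditions hold in a larger bounded neighborhood. Each deduction therefore remains valid at a fraction $1-o(1)$ of the points of any model. Repairing the maps $\sigma_g^{(1)}$ to permutations gives a model of the infinite system with the same marks. Thus the finite system has value $\theta^*$.

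\subsection{Removing inverses and negations}

Encode the labels by generators, with $s_*$ encoding the mark. Replace each inverse $s^{-1}$ by a new generator $\bar s$, subject to $\pi_{\bar ss}\omega=\omega$. Add a generator $\tau$, subject to $\pi_\tau\omega=\omega^\dagger$. Push all negations down to the equations.

For each resulting inequality $\pi_w\omega\ne\pi_{w'}\omega$, add two generators. Replace the inequality by the statement that one of these generators fixes one of the two points and agrees with $\pi_\tau$ at the other. This statement has no negations. Let $\Phi$ be the conjunction of all resulting conditions.

The replacement implies the inequality wherever $\pi_\tau$ moves both points. Hence permutations that satisfy $\Phi$ at all but $o(n)$ sites form a model, which proves (b).

For (a), take a model with marked fraction tending to $\theta^*$. Use the two copies of each point as the sites of one letter. For each inequality, the graph joining distinct points $w\omega$ and $w'\omega$ has maximum degree two, so it has a proper coloring by two bits. Let the two new generators fix or swap the sites according to these bits. Then $\Phi$ holds wherever the original conditions do. Taking disjoint copies of slowly growing members of the model, with $o(n)$ letters left over, gives (a) for every $n$. \hfill$\square$

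\end{document}
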